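\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{Limits to Predicting the Performance of Redundancy\\ in Heterogeneous Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ heterogeneous processor-sharing servers, where each job sends identical copies to all its compatible servers. Anton, Ayesta, Jonckheere and Verloop found the stability threshold of this system. Their formula decides in polynomial time whether redundancy has a larger stability region than Bernoulli routing, and it depends on the job sizes only through their mean. We show that the mean response time behaves very differently in both respects, if the compatibility structure and the number of copies are unrestricted. We assume that job sizes have unit mean and an exponential moment. Our results hold even when the arrival rate is below any fixed fraction of the thresholds of both policies.

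First, for every fixed size distribution, and with rates and capacities written in binary, it is PSPACE-hard to decide whether redundancy has a smaller mean response time than Bernoulli routing. It is even PSPACE-hard to distinguish a mean response time of at most $2$ from one of at least $2^{K^\delta}$, for a constant $\delta>0$. Second, for any two size distributions with different variances, we construct systems whose mean response time is at most $2$ under one and at least $2^{K^\delta}$ under the other. Either distribution can be the worse one. Hence, the near-insensitivity seen in simulations of small systems does not hold in general.
\end{abstract}

\noindent\textit{Key words:} redundancy models; processor sharing; mean response time; insensitivity; computational complexity.

\section{Introduction}

A dispatcher that does not know the capacities of its servers can send a copy of each job to every compatible server, and cancel the others when one finishes. It can also send the job to one compatible server chosen uniformly at random, which is called Bernoulli routing. The first policy finds the fast servers but wastes work, so it is natural to ask which one is better in a given system.

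For Processor Sharing (PS) and identical copies, Anton, Ayesta, Jonckheere and Verloop \cite{AAJV20} answered this question at the level of stability. They obtain the maximal arrival rate under redundancy by repeatedly removing the least-loaded servers. The procedure applies to every compatibility structure and takes polynomial time. For the light-tailed distributions that they consider, the outcome depends only on the mean job size. In their simulations, the mean number of jobs also hardly changes with the size distribution.

These findings suggest a next step: a similar procedure for the mean response time, perhaps an approximate one, or one that is valid far from instability. We show that this step cannot be taken at the same level of generality. The reason is the mechanism behind the result of \cite{AAJV20}. A server may be overloaded with copies while the system is stable, because those copies are cancelled from elsewhere. How long they stay then determines how quickly this server handles other jobs. We use this effect to build reliable logical gates.

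For unit-mean job sizes with an exponential moment, and at an arbitrarily small fixed fraction of both stability thresholds, we prove the following.
\begin{itemize}
\item Deciding whether redundancy improves the mean response time is PSPACE-hard, and so is approximating this mean within a factor exponential in a power of the number of servers. The size distribution is fixed, and may be exponential or deterministic. Rates and capacities are given in binary.
\item Any two size distributions with different variances can give mean response times that differ by such a factor, in either direction. Changing the distribution then reverses the ranking of redundancy and Bernoulli routing. This result involves no complexity assumption.
\end{itemize}
In both constructions the number of copies per job grows with the size of the system.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} presents the model. Section~\ref{sec:example} explains the mechanism informally. The results are stated in Section~\ref{sec:results} and proved in Sections~\ref{sec:gates}--\ref{sec:sens}. Section~\ref{sec:conclusion} concludes. The auxiliary statements are proved in the Appendix.

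\section{Related work}\label{sec:related}

With first-come-first-served servers and independent exponential copies, the stationary distribution has a product form \cite{Gardner16,BC17}, from which heavy-traffic limits have been derived \cite{CBL}. For PS with independent exponential copies, Gast and Van Houdt \cite{GVH} develop approximations for large symmetric systems.

For PS with identical copies, the stability condition of the homogeneous redundancy-$d$ model is given in \cite{AAJV21,RBB}, and that of general systems in \cite{AAJV20}; see also the survey \cite{Survey}. Near-insensitivity of the mean is observed in \cite[Section 8]{AAJV20} for five small systems. Raaijmakers, Borst and Boxma \cite[Section 4.2]{RBB} simulate four servers and two copies, and find differences of about $1.5\%$ between distributions with very different variances. We know of no earlier hardness result for this model, nor of an example with unbounded sensitivity. Table~\ref{tab} summarizes the situation.

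Hardness results are known for other stochastic networks. They concern optimal control \cite{PT99}, exact computation in loss networks \cite{LMK94}, and stationary distributions of constrained random walks, whose exact computation is undecidable \cite{Gamarnik07}. In the present model there is no control, each job is served in a single stage, and the dynamics are monotone.

We borrow several ideas. Representing one signal by a bundle of unreliable components goes back to von Neumann \cite{vN56}. Separate lines for a variable and its negation are standard in monotone circuits \cite{Gold77}. The sample-path comparisons are of the kind used in \cite{BP04,AAJV20}, and Lemma~\ref{lem:seed} is a light-traffic expansion in the spirit of \cite{RS89}.

\begin{table}[h]
\centering\small
\caption{Redundancy with PS, identical copies and a general compatibility structure.}\label{tab}
\begin{tabular}{|l|l|l|}
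\hline
 & Comparison with Bernoulli & Effect of the size distribution\\ \hline
Stability threshold & polynomial time \cite{AAJV20} & mean only \cite{AAJV20}\\ \hline
Mean response time & PSPACE-hard (Corollary~\ref{cor:hard}) & can be exponential in $K^\delta$ (Proposition~\ref{prop:sens})\\ \hline
\end{tabular}
\end{table}

\section{Model description}\label{sec:model}

There is a set $S$ of $K$ PS servers, with capacities $\mu_s$. A type $c\in\C$ is a nonempty subset of $S$. Type-$c$ jobs arrive in independent Poisson processes of rates $\lambda_c=\lambda p_c$, where $\sum_c p_c=1$. Job sizes are independent and distributed as $X$, with law $F$. We call $F$ \emph{admissible} if $X>0$, $\E X=1$ and $\E e^{\theta X}<\infty$ for some $\theta>0$. This includes all distributions allowed in \cite{AAJV20}, since those have no atoms and a bounded mean residual life.

Under redundancy, a type-$c$ job of size $b$ has a copy of size $b$ at every server in $c$, and all copies leave when one is complete. Let $N_c(t)$ be the number of type-$c$ jobs and $M_s(t)=\sum_{c\ni s}N_c(t)$. Each copy at $s$ is served at rate $\mu_s/M_s(t)$. The \emph{load} of $s$ is $\sum_{c\ni s}\lambda_c/\mu_s$. A server is \emph{private} if it belongs to only one type.

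Starting from an empty system, the number of jobs increases stochastically in time (Lemma~\ref{lem:mono}). The steady-state mean number of jobs and, by Little's law, the mean response time are
\[
N^R=\lim_{t\to\infty}\sum_c\E N_c(t),\qquad T^R=N^R/\lambda .
\]

We recall the result of \cite{AAJV20}. Let $S_1=S$. As long as $S_i$ contains a type, put
\[
CAR_i=\max_{s\in S_i}\frac{\mu_s}{\sum_{c\subseteq S_i,\,c\ni s}p_c},
\]
and obtain $S_{i+1}$ by removing the maximizers. Let $\lambda^R=\min_iCAR_i$. For the distributions allowed in \cite{AAJV20}, the system is stable if $\lambda<\lambda^R$ and unstable if $\lambda>\lambda^R$. We use only the formula for $\lambda^R$, and prove directly that $T^R$ is finite in our systems.

Under Bernoulli routing the servers are independent M/G/1 PS queues. The threshold is $\lambda^B=\min_s\mu_s/\sum_{c\ni s}(p_c/|c|)$, and the mean response time $T^B$ does not depend on $F$.

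\section{An illustrative example}\label{sec:example}

This section is informal and is not used in the proofs. Arrange servers of capacity one in a grid with $d$ rows and many columns. Each \emph{incoming} job has copies on a whole row, and also on some servers outside the grid. Each \emph{outgoing} job has copies on a whole column. Every row receives incoming jobs at a large constant rate $g$, so it is overloaded. Every column receives outgoing jobs at a very small rate.

Suppose first that the outside servers finish incoming jobs in about one time unit. A row is then empty for a time unit with probability $e^{-O(g)}$. If $d$ is large, some row is almost always empty, and an outgoing job is finished there in about one time unit.

Suppose now that the outside servers need a time $h$ much larger than $\log d$. Then every row holds about $gh$ jobs, and an outgoing job needs a time of about $gh$.

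The grid therefore keeps a short delay short, and makes a long delay longer. If the outgoing jobs of one grid are the incoming jobs of the next, we obtain a wire that carries one bit and amplifies it exponentially. A job with copies in two grids is fast if either grid is fast, which gives an OR. A row with two incoming streams empties only if both are fast, which gives an AND.

\section{Main results}\label{sec:results}

All systems that we construct satisfy
\begin{equation}\label{eq:promise}
\lambda\le\varepsilon\min\{\lambda^R,\lambda^B\},\qquad 4\le K^\delta\le T^B\le K,\qquad T^R<\infty .
\end{equation}

\begin{proposition}\label{prop:hard}
Fix an admissible $F$ and $\varepsilon>0$. There are $\delta>0$ and a polynomial-time algorithm that maps each quantified Boolean formula $\Phi$ to a system satisfying \eqref{eq:promise}, with rational rates and capacities written in binary, such that
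\[
T^R\le 2\ \text{ if $\Phi$ is true},\qquad T^R\ge 2^{K^\delta}\ \text{ if $\Phi$ is false}.
\]
\end{proposition}

Deciding the truth of such formulas, in prenex conjunctive normal form, is PSPACE-complete \cite{SM73}. This gives the following.

\begin{corollary}\label{cor:hard}
For fixed admissible $F$ and $\varepsilon>0$, it is PSPACE-hard to decide whether $T^R<T^B$, and to approximate $T^R$ within a factor $2^{K^\delta/3}$, even for systems with $\lambda\le\varepsilon\min\{\lambda^R,\lambda^B\}$.
\end{corollary}

\begin{proposition}\label{prop:sens}
Let $F$ and $G$ be admissible distributions with different variances, and let $\varepsilon>0$. There are $\delta>0$ and systems with arbitrarily large $K$, with all rates $\lambda_c$ and capacities in $[1/K,K]$, that satisfy \eqref{eq:promise} under both distributions and have
\[
T^R\le 2\ \text{ under $F$},\qquad T^R\ge 2^{K^\delta}\ \text{ under $G$}.
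\]
\end{proposition}

The hypothesis is symmetric in $F$ and $G$. For example, deterministic sizes are far better than exponential sizes in some systems, and far worse in others.

\begin{remark}\label{rem:upper}
At small load the growth cannot be more than exponential. There is a constant $C_0=C_0(F)$ such that $N^R\le C_02^K$ in every system with $\lambda\le\lambda^R/C_0$; see Appendix~\ref{app:gates}.
\end{remark}

\section{Computing with redundant copies}\label{sec:gates}

\subsection{Parameters and comparisons}

We may assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/8$. Fix $\gamma\le1/20$ with $1/\gamma$ an integer, and an integer $A$ with $\E[X;1/A\le X\le A]\ge1-\gamma/2$. A Poisson variable of mean $m$ satisfies
\begin{equation}\label{eq:poisson}
\Prob(\mathrm{Po}(m)\le x)\le e^{-m}(em/x)^x,\qquad 0<x\le m .
\end{equation}
We can therefore fix an integer $g\ge600$ such that
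\begin{equation}\label{eq:g}
\Prob\big(\mathrm{Po}((1-\gamma)gh)\le(2A^2+4)h\big)\le e^{-(1-2\gamma)gh}\qquad\text{for all }h>0 .
\end{equation}

The \emph{reference queue} of a type $c$ is the stationary M/G/1 PS queue of capacity $\lambda_c/\varepsilon$ that is fed by the type-$c$ arrivals. Let $W_c(t)$ be the sum of $1+b$ over its jobs, where $b$ is the original size. The number of these jobs is geometric with parameter $\varepsilon$, and their sizes are independent with law $bF(db)$ \cite[Section 3.3]{Kelly79}. So $W_c(t)$ is distributed as a variable $W$ that depends only on $F$ and $\varepsilon$, and we can fix $\theta>0$ with $\E e^{2\theta W}\le2$.

The size parameter $n$ is a power of $16$, larger than a constant that depends on the choices above. Put
\[
w=\sqrt n,\quad r=\varepsilon/n,\quad J=g/r,\quad \ell=C\log_2n,\quad d=n2^{20g\ell},\quad D=An,\quad H=\exp(n^{3/4}),
\]
where the constant integer $C\ge1$ is such that $\E[e^{\theta W};W>\ell]\le n^{-2}$. Note that $d=n^{O(1)}$ and $D\ge9\ell$.

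Arrivals are defined on the whole time axis. We start the system empty at a time before $-4H^2$ and estimate the number of jobs at time $0$. All estimates are uniform in the starting time. The \emph{horizon} is the interval $[-3H^2,H^2]$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(n)}$. A union bound over $n^{O(1)}H^2$ events preserves such an estimate.

We say that $c$ is \emph{dominated} at time $t$ if every type-$c$ job in the system is also in the reference queue. A \emph{guard} of $c$ is a private server of capacity $\lambda_c/\varepsilon$.

\begin{lemma}\label{lem:mono}
(i) If jobs are added to a system, or servers are removed from it, then no job leaves earlier.

(ii) Suppose that $N_c(t_1)=0$, and that throughout $[t_1,t_2]$ one fixed server serves each type-$c$ job at rate at least $\lambda_c/(\varepsilon N_c)$. Then $c$ is dominated throughout $[t_1,t_2]$. In particular, a type with a guard is always dominated.
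\end{lemma}

\subsection{Banks and gates}

\begin{definition}[Bank]
A bank $B$ has a scale $\tau\in\{1,2,4,\dots\}$ and a number of rows. Each row has its own set of types, called its feeders. Other types may read $B$. For every type $c$ that reads $B$ and every row $i$, there is a server $(B,i,c)$ of capacity $1/\tau$, compatible with $c$, with the feeders of row $i$, and with no other type. These are the servers of row $i$.

The population of a row is the number of jobs of its feeders. The bank is open at time $t$ if some row has population zero throughout $[t,t+\ell\tau]$. It is $h$-blocked at time $t$ if every row has population at least $h$. Blocked means $n$-blocked.
\end{definition}

An open bank represents \emph{true}, and a blocked bank represents \emph{false}.

\begin{definition}[Gate]
A gate of scale $\tau$ is a bank with $d$ rows that is specified by one or two clauses. A clause is a nonempty set of previously constructed banks with scales in $[\tau/2,2\tau]$. For each clause, each row has $J$ feeders of rate $r/\tau$, which read all banks of the clause. A relay of $B$ is a gate whose only clause is $\{B\}$.

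In a guarded gate every feeder has a guard, whose capacity is thus $1/(n\tau)$. An unguarded gate is a relay of scale one in which every feeder has instead a private server of capacity $1/J$, called a weak server.
\end{definition}

Gates are guarded and of scale one unless we say otherwise. The next lemma shows that openness propagates.

\begin{lemma}\label{lem:open}
Let $B$ be a gate of scale $\tau$, guarded or not, and let $k\in\mathbb Z$. There is an event $\mathcal O(B,k)$ of overwhelming probability on which the following holds, provided that the feeders of $B$ are dominated at time $k\ell\tau$.

(i) If $t\in[k\ell\tau,(k+1)\ell\tau]$ and every clause contains a bank that is open at $t$, then $B$ is open throughout $[t+2\ell\tau,t+3\ell\tau]$.

(ii) Let $B$ be a relay of $B'$, both of scale one. If $B'$ is open at $k\ell$, then row $1$ of $B$ has population less than $n$ throughout $[(k+1)\ell,(k+2)\ell]$.
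\end{lemma}

For blocking we need a lower bound on the population of a row. It must take into account that the servers of the row also work on these jobs.

\begin{lemma}\label{lem:fill}
Consider a row of a bank of scale $\tau$, and a set $\D$ of its feeders with total rate $\nu/\tau$. For $h\ge2/\gamma$ and $k\in\mathbb Z$, let $\Xi$ count the $\D$-jobs that have a size $b\in[1/A,A]$ and arrive in $((k+1-bh)\tau,k\tau]$. Then $\Xi$ is Poisson with mean at least $(1-\gamma)\nu h$.

Let $t\in[k\tau,(k+1)\tau]$. Suppose that during $[t-Ah\tau,t]$ every server, other than weak servers and the servers of this row, serves each $\D$-job at rate at most $1/(h\tau)$. Then the population of the row at time $t$ is at least $\Xi-2A^2h$.
\end{lemma}

\begin{lemma}\label{lem:block}
Let $B$ be a gate of scale $\tau$, $k\in\mathbb Z$ and $h\ge4/\gamma$, with $h\le n$ if $B$ is guarded. There is an event $\mathcal B(B,h,k)$, determined by the arrivals of the feeders of $B$ in $[(k-Ah)\tau,k\tau]$, that fails with probability at most $2de^{-gh/3}$ and on which the following holds. If $t\in[k\tau,(k+1)\tau]$ and all banks of some clause are $h$-blocked throughout $[t-Ah\tau,t]$, then $B$ is $2h$-blocked at $t$.
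\end{lemma}

Our systems have $n^{O(1)}$ types, and every feeder of a bank of scale $\tau$ has rate at least $r/\tau$. Let $\mathcal E$ be the intersection of the following events, over all $k$ whose time interval meets the horizon:
\begin{itemize}
\item $\mathcal O(B,k)$ and $\mathcal B(B,n,k)$ for every gate, and $\mathcal B(B,2^jn,k)$, $1\le j\le w$, for every unguarded gate;
\item for every feeder of a bank of scale $\tau$, the reference queue is empty at some time in $[kn^2\tau,(k+1)n^2\tau]$.
\end{itemize}
In the last interval the reference queue can do an amount $x\ge n$ of work. It starts with at most $W_c$ and receives a compound Poisson amount of mean $\varepsilon x$. By Chernoff's bound it empties w.o.p. Hence $\mathcal E$ holds w.o.p.

On $\mathcal E$, every guarded gate $B$ of scale $\tau$ obeys two rules, for all $[t_1,t_2]$ in the horizon.
\begin{itemize}
\item[(G1)] If every clause contains a bank that is open throughout $[t_1,t_2]$, then $B$ is open throughout $[t_1+2\ell\tau,t_2+3\ell\tau]$.
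\item[(G2)] If all banks of some clause are blocked throughout $[t_1,t_2]$, then $B$ is blocked throughout $[t_1+D\tau,t_2]$.
\end{itemize}
At scale one, a gate with one clause thus computes an OR with delay at most $D$. A chain of two-clause gates computes the AND of up to $n$ banks with delay at most $nD$.

\subsection{From one bit to the mean response time}

A \emph{core} is a system with $n^{O(1)}$ types and servers and a distinguished gate $B^*$ of scale one, such that:
\begin{itemize}
\item every type has a server of load at most $\varepsilon$;
\item $\lambda_c\le1$, and $\lambda_c\le g\mu_s$ for all $s\in c$;
\item every type has a private server, or is a singleton $\{s\}$ with $\lambda_c\le\varepsilon\mu_s/2$.
\end{itemize}
We \emph{extend} a core by a guarded relay $Z_0$ of $B^*$ and by unguarded relays $Z_k$ of $Z_{k-1}$, for $k=1,\dots,w$.

\begin{proposition}\label{prop:amp}
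By adding servers and types, an extended core can be completed in polynomial time to a system that satisfies \eqref{eq:promise}, with $\delta>0$ independent of $n$, and has the following properties.

(a) If in the extended core $B^*$ is w.o.p.\ open throughout $[-H^2,0]$, then $T^R\le2$.

(b) If in the extended core $B^*$ is w.o.p.\ blocked throughout $[-H^2,0]$, then $T^R\ge2^{K^\delta}$.
\end{proposition}

\section{Proof of Proposition~\ref{prop:hard}}\label{sec:hard}

The system will try the values of each variable at random times. Outer variables change more slowly than inner ones. We first construct the random pulses that trigger these trials. Take $\gamma=1/20$ and $\Gamma=4^w$.

\subsection*{Pulse generators}

A \emph{source} of scale $\sigma$ is a bank of scale $\sigma$ with one row. The row has $w/\varepsilon$ feeders of rate $\varepsilon/(\sqrt w\,\sigma)$, which have guards and read nothing. We follow the source by a chain of $p=\log_2(128w)$ relays of scale $\sigma$, and then by a chain of relays of scales $\sigma/2,\sigma/4,\dots,1$. The last relay is a \emph{$\sigma$-generator}. Different generators use disjoint sets of banks.

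The next lemma says that pulses occur regularly, and that some member of a family of generators avoids all pulses of another family.

\begin{lemma}\label{lem:gen}
Let $2\le\sigma\le H$. The following hold w.o.p.

(i) Every subinterval of $[-2H^2,0]$ of length $\Gamma\sigma$ contains an interval of length $\sigma$ throughout which a given $\sigma$-generator is open.

(ii) Take two disjoint families, each of $n$ $\sigma$-generators. For every subinterval $I$ of $[-2H^2,0]$ of length $4D\Gamma\sigma$, the first family has a member $P$ with this property: for each $u\in I$, either $P$ is blocked throughout $[u-\sigma,u]$, or all members of the second family are.
\end{lemma}

\subsection*{The core}

Write $\Phi=\mathsf Q_qx_q\cdots\mathsf Q_1x_1\,\Phi_0$, with $\Phi_0$ in conjunctive normal form. Let $\Phi_i=\mathsf Q_ix_i\,\Phi_{i-1}$, which is a function of $z=(z_{i+1},\dots,z_q)$. Take the smallest allowed $n\ge|\Phi|^5$, and put
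\[
\sigma_i=\Gamma^{2i-1},\qquad \tau_i=\Gamma^{2i},\qquad \Delta_i=n^3\tau_i .
\]
Then $\Delta_{i-1}+2D\le\sigma_i$. Also $\Delta_q\le H$, because $qw\le n^{0.7}$.

For $1\le i\le q$ and $a\in\{0,1\}$, take $\sigma_i$-generators $P_{i,a,1},\dots,P_{i,a,n}$ and let $L_{i,a}$ be their OR. Let the gate $B_0$ compute $\Phi_0$, with $L_{i,a}$ in place of the literal ``$x_i=a$''. For $i=1,\dots,q$ define:
\begin{itemize}
\item $U_{i,a,j}$, the AND of $P_{i,a,j}$ and $B_{i-1}$;
\item $Y_{i,a,j}$, the end of a chain of relays that starts from $U_{i,a,j}$ and has scales $2,4,\dots,\tau_i,\tau_i/2,\dots,1$;
\item $Y_{i,a}$, the AND of $Y_{i,a,1},\dots,Y_{i,a,n}$;
\item $B_i$, the OR of $Y_{i,0}$ and $Y_{i,1}$ if $\mathsf Q_i=\exists$, and their AND if $\mathsf Q_i=\forall$.
\end{itemize}
Let $B^*=B_q$. There are $n^{O(1)}$ banks, types and servers, all numbers have $O(qw)$ bits, and every type has a guard. So this is a core, and it can be written down in polynomial time.

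\subsection*{Correctness}

We work in the extended core, on $\mathcal E$ and on the events of Lemma~\ref{lem:gen}. Part (ii) of that lemma is applied to the families $(P_{i,a,j})_j$ and $(P_{i,1-a,j})_j$, for all $i$ and $a$. We claim that for all $0\le i\le q$, all $z$ and all $[t_1,t_2]\subseteq[-2H^2,0]$:
\begin{itemize}
\item[(T)] If $\Phi_i(z)$ is true and $L_{k,z_k}$ is open throughout $[t_1,t_2]$ for all $k>i$, then $B_i$ is open throughout $[t_1+\Delta_i,t_2]$.
\item[(F)] If $\Phi_i(z)$ is false and $L_{k,1-z_k}$ is blocked throughout $[t_1,t_2]$ for all $k>i$, then $B_i$ is blocked throughout $[t_1+\Delta_i,t_2]$.
\end{itemize}
For $i=0$ this follows from (G1), (G2) and $(n+1)D\le n^3$. Assume the claim for $i-1$. The scales along the chain from $U_{i,a,j}$ to $Y_{i,a,j}$ have a sum $\Sigma\in[\tau_i,3\tau_i]$.

Suppose that the banks $L_{k,z_k}$ are open as in (T), and let $a$ be such that $\Phi_{i-1}(a,z)$ is true. Fix $j$. Every subinterval of $[t_1,t_2]$ of length $\tau_i$ contains an interval $[u-\sigma_i,u]$ throughout which $P_{i,a,j}$ is open. Then $L_{i,a}$ is open throughout $[u-\sigma_i+D,u]$. By induction $B_{i-1}$ is open throughout $[u-D,u]$, so $U_{i,a,j}$ is open at $u$. By (G1), $Y_{i,a,j}$ is then open throughout $[u+2\ell\Sigma,u+3\ell\Sigma]$.

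For $t\in[t_1+D\tau_i,t_2]$, the interval $[t-3\ell\Sigma,t-2\ell\Sigma]$ lies in $[t_1,t_2]$ and has length at least $\tau_i$. It contains such a time $u$, so $Y_{i,a,j}$ is open at $t$. This holds for every $j$. Hence $Y_{i,a}$ is open throughout $[t_1+5D\tau_i,t_2]$.

Suppose now that the banks $L_{k,1-z_k}$ are blocked as in (F), and let $a$ be such that $\Phi_{i-1}(a,z)$ is false. Fix $t\in[t_1+5D\tau_i,t_2]$. Let $P_{i,a,j}$ be the generator given by Lemma~\ref{lem:gen}(ii) for $I=[t-4D\tau_i,t]$, and let $u\in I$. Either $P_{i,a,j}$ is blocked throughout $[u-\sigma_i,u]$, or $L_{i,1-a}$ is blocked throughout $[u-\sigma_i+D,u]$. In the second case, by induction, $B_{i-1}$ is blocked throughout $[u-D,u]$. In both cases $U_{i,a,j}$ is blocked at $u$. So it is blocked throughout $I$, and by (G2), $Y_{i,a,j}$ is blocked throughout $[t-D\tau_i,t]$. Hence $Y_{i,a}$ is blocked at $t$.

Applying (G1) or (G2) to $B_i$ proves (T) and (F), since $5D\tau_i+D\le\Delta_i$. For $i=q$ there is no condition on the banks $L_{k,a}$. Thus, w.o.p., $B^*$ is open throughout $[-H^2,0]$ if $\Phi$ is true, and blocked throughout $[-H^2,0]$ if $\Phi$ is false. Proposition~\ref{prop:amp} completes the proof. \hfill$\Box$

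\section{Proof of Proposition~\ref{prop:sens}}\label{sec:sens}

We find a two-server system that is slightly sensitive to the size distribution, and turn the difference into a bit.

A \emph{seed} is an $N$-model with a first server of capacity $1$ and a second server of capacity $1/(1+\alpha)$. A dedicated type uses the first server and a shared type uses both. Each type has rate $\zeta$. Let $a_F$ be the stationary mean number of shared jobs under $F$.

\begin{lemma}\label{lem:seed}
Let $\varphi_F(\alpha)=\E[X'(X-\alpha X')^+]$, with $X,X'$ independent of law $F$. For $\alpha\in(0,1)$,
\[
a_F=\frac{\zeta}{1-2\zeta}-(1-\alpha)\varphi_F(\alpha)\zeta^2+o(\zeta^2)\qquad\text{as }\zeta\downarrow0 .
\]
Moreover, $\int_0^1\varphi_F(\alpha)\,d\alpha=1/2$ and $\varphi_F'(0+)=-\E X^2$.
\end{lemma}

Since the variances differ, the continuous function $\varphi_F-\varphi_G$ is not identically zero on $[0,1]$. Its integral vanishes, so it is positive at some rational $\alpha\in(0,1)$. Fix a rational $\zeta\le\varepsilon/2$ with $a_F<a_G$. Then choose a rational $a$ and the parameter $\gamma$ such that
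\[
a_F<(1-5\gamma)a,\qquad a<a_G .
\]
Choose the other constants of Section~\ref{sec:gates} to be valid for both distributions. Put
\[
h=3\ell/\gamma,\qquad d'=\lceil e^{(1-3\gamma)gh}\rceil,\qquad m_1=nd'J,\qquad m_0=nm_1 .
\]
All these numbers are $n^{O(1)}$.

The core has $m_0$ disjoint seeds and a server $v$ of capacity $\mu_v=am_0/h$, which is added to the shared type of every seed. It also has $n$ \emph{comparators}. A comparator is a bank of scale one with $d'$ rows. Each row has $J$ feeders of rate $r$, which have guards, read no bank, and are compatible with $v$. Each comparator is followed by a chain of $p'=\lceil\log_2(n/h)\rceil$ relays. Let $B^*$ be the AND of the ends of these $n$ chains. The first server of a seed has load $2\zeta\le\varepsilon$, so this is a core. We work in its extension.

\begin{lemma}\label{lem:v}
W.o.p., throughout the horizon, $M_v\le(1-4\gamma)am_0$ under $F$, and $M_v\ge am_0$ under $G$.
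\end{lemma}

\emph{Under $F$.} Work on $\mathcal E$ and the event of Lemma~\ref{lem:v}. Within the horizon, server $v$ finishes a job of size $b$ in time at most $(1-4\gamma)hb$. Let $[k\ell,(k+1)\ell]$ meet $[-2H^2,0]$. Call a comparator row \emph{clear} if none of its feeders has a job with arrival time $u\le(k+2)\ell$ and size $b$ such that $u+(1-4\gamma)hb>k\ell$. Feeder jobs that arrived before the horizon have left by time $k\ell$, because their reference queues have emptied. A clear row is therefore empty throughout $[k\ell,(k+2)\ell]$.

Being clear depends only on the arrivals of the row. The rows are clear independently, each with probability $\exp(-(1-4\gamma)gh-2g\ell)$. The expected number of clear rows in a comparator is at least $e^{\gamma gh-2g\ell}=e^{g\ell}\ge n$, so there is one w.o.p. Hence, w.o.p., all comparators are open throughout $[-2H^2,0]$. By (G1), $B^*$ is open throughout $[-H^2,0]$.

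\emph{Under $G$.} On the event of Lemma~\ref{lem:v}, server $v$ and the comparator guards serve each job at rate at most $1/h$. Call a comparator \emph{reliable at $k$} if the following hold for all integers $k'\in[k-n^3,k]$. In each of its rows, the count of Lemma~\ref{lem:fill} for $h$ and $k'$ exceeds $(2A^2+4)h$. For each $j\le p'$, the event $\mathcal B(\cdot,2^{j-1}h,k')$ holds for its $j$th relay.

By \eqref{eq:g}, Lemma~\ref{lem:block} and $h\ge60\ell$, reliability fails with probability at most
\[
(n^3+1)\big(2e^{-\gamma gh}+2p'de^{-20g\ell}\big)\le e^{-1}.
\]
These events are independent for different comparators. So w.o.p., for every integer $k\in[-2H^2,0]$, some comparator is reliable at $k$. By Lemmas~\ref{lem:fill} and~\ref{lem:block}, that comparator is $h$-blocked throughout $[k-n^3,k+1]$, and the end of its chain is blocked throughout $[k-n^3+2D,k+1]$. By (G2), $B^*$ is blocked throughout $[k,k+1]$. Hence it is blocked throughout $[-H^2,0]$.

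Proposition~\ref{prop:amp} now gives both bounds on $T^R$. The completion described in its proof is the same under $F$ and $G$. The rates are $r$ and $\zeta$, and the capacities lie between $1/J$ and $m_0$. All of them lie in $[1/K,K]$ for large $n$. \hfill$\Box$

\section{Conclusion}\label{sec:conclusion}

For PS and identical copies, the stability threshold of \cite{AAJV20} is easy to compute and insensitive. On general compatibility structures, the mean response time is PSPACE-hard to approximate and can be exponentially sensitive, even far inside the stability region. Unless P equals PSPACE, an efficient method that predicts whether redundancy reduces the mean response time must therefore restrict the class of systems.

Our results do not cover a bounded number of copies per job, nested systems, or the symmetric redundancy-$d$ model. Proposition~\ref{prop:hard}, unlike Proposition~\ref{prop:sens}, also uses capacities that span an exponential range. We do not know whether the problem remains PSPACE-hard when this range is polynomial.

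\appendix
\section*{APPENDIX}
\section{Proofs of Section~\ref{sec:gates}}\label{app:gates}

\noindent\textbf{Proof of Lemma~\ref{lem:mono}.}
For (i), consider the first time at which a job leaves the modified system but stays in the original one. Before that time, every remaining server holds at most as many copies in the original system as in the modified one. So the copy that has just finished has received at least as much service in the original system, a contradiction. For (ii), apply the same argument to the first time after $t_1$ at which a type-$c$ job leaves the reference queue but stays in the system. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:open}.}
(i) Call a row good if each of its feeders $c$ has $W_c(k\ell\tau)\le\ell$ and no arrival in $(k\ell\tau,(k+5)\ell\tau]$. The rows are good independently, each with probability at least $(1-2Jn^{-2})e^{-10g\ell}\ge e^{-10g\ell}/2$. By the choice of $d$, a good row exists except with probability $e^{-n}$.

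Let $c$ be a feeder of a good row. At time $t$ its jobs have total size at most $\ell$. It reads a bank $B'$, of some scale $\tau'\le2\tau$, in which a row $i$ is empty throughout $[t,t+\ell\tau']$. During this interval the server $(B',i,c)$ works only on type $c$, so all these jobs have left by time $t+\ell\tau'$. The good row is thus empty throughout $[t+2\ell\tau,t+4\ell\tau]$, which proves (i).

(ii) For a feeder $c$ of row $1$, let $a_c$ be its number of arrivals in $(k\ell,(k+2)\ell]$, and write $W_c=W_c(k\ell)$. If $W_c\le\ell$ and $a_c=0$, the argument above shows that $N_c=0$ throughout $[(k+1)\ell,(k+2)\ell]$. On that interval we therefore have
\[
N_c\le\xi_c:=(W_c+a_c)\mathbf 1\{W_c>\ell\text{ or }a_c\ge1\}.
\]
The $\xi_c$ are independent, and $a_c$ is Poisson with mean $2\ell r$. Hence
\[
\E e^{\theta\xi_c}\le1+\E[e^{\theta W};W>\ell]+\E e^{\theta W}\,\E[e^{\theta a_c};a_c\ge1]=1+O(\ell/n).
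\]
There are $J=O(n)$ feeders, so $\Prob(\sum_c\xi_c\ge n)\le e^{O(\ell)-\theta n}$. We let $\mathcal O(B,k)$ be the event that a good row exists and, in case (ii), that $\sum_c\xi_c<n$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:fill}.}
The mean of $\Xi$ is
\[
\nu\E[(hX-1)^+;1/A\le X\le A]\ge\nu\big((1-\gamma/2)h-1\big)\ge(1-\gamma)\nu h .
\]
At time $t$ a counted job of size $b$ has age less than $bh\tau\le Ah\tau$. If it has left, it was therefore finished by a server of the row or by a weak server.

Let $Q(u)$ be the population of the row. Every server of the row serves a job at rate at most $1/(\tau Q(u))$. For a counted job finished at such a server, the integral of $1/(\tau Q)$ over its stay is at least $1/A$. The sum of these integrals over all counted jobs, up to time $t$, is at most $Ah$, because at most $Q(u)$ of them are present at time $u$. So the servers of the row finish at most $A^2h$ counted jobs.

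The weak servers of the feeders, if there are any, have total capacity one, and then $\tau=1$. They also finish at most $A^2h$ counted jobs. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:block}.}
For each row and each clause, apply Lemma~\ref{lem:fill} to the $J$ corresponding feeders, with $\nu=g$ and with $h/2$ in place of $h$. Let $\mathcal B(B,h,k)$ be the event that all these counts exceed $(2A^2+4)h/2$. The probability bound follows from \eqref{eq:g}.

While the banks of a clause are $h$-blocked, their servers serve each job at rate at most $2/(h\tau)$, and so do the guards of the feeders of $B$. By Lemma~\ref{lem:fill}, every row of $B$ then has population at least $2h$ at time $t$. \hfill$\Box$

\medskip
The feeders of unguarded gates require a moment bound. For a set $\D$ of types, let $N_\D=\sum_{c\in\D}N_c$, and let $V_\D(t)$ be the sum of $1+b$ over the $\D$-jobs present. We write $V_c$ if $\D=\{c\}$, and $\|Y\|=\sup_t(\E Y(t)^2)^{1/2}$.

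\begin{lemma}\label{lem:moment}
There is a constant $C_0=C_0(F)$ with the following property. If all types in $\D$ contain the server $s$ and $\rho:=\sum_{c\in\D}\lambda_c/\mu_s\le1/C_0$, then $\|V_\D\|\le C_0(1+\rho\|M_s-N_\D\|)$.
\end{lemma}

\begin{proof}
Shift time so that the system starts empty at $0$, and let $M^*(t)=\sup_{0<u\le t}u^{-1}\int_{t-u}^tM_s$. By Jensen's inequality, a $\D$-job of age $u$ and size $b$ that is present at time $t$ satisfies
\[
b>\int_{t-u}^t\frac{\mu_s}{M_s}\ge\frac{\mu_su}{M^*(t)},\qquad\text{that is,}\qquad \frac{\rho\mu_su}{b}<\rho M^*(t).
\]
Over all $\D$-arrivals in $(-\infty,t]$, the points $\rho\mu_su/b$ form a Poisson process of rate one, with independent marks $b$ of law $bF(db)$. Let $\Pi_t(x)$ be the sum of $1+b$ over the points in $[0,x]$. Put $C_1=2+\E X^2$ and $\Theta(t)=\sup_x(\Pi_t(x)-C_1x)$. This is the supremum of a compound Poisson process with negative drift and light-tailed jumps. By Lundberg's inequality, $\|\Theta\|$ is a finite constant that depends only on $F$. We have shown that
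\[
V_\D(t)\le C_1\rho M^*(t)+\Theta(t).
\]

Let $|Y|_T^2=T^{-1}\int_0^T\E Y(t)^2dt$. The one-sided Hardy--Littlewood maximal inequality gives $|M^*|_T\le2|M_s|_T$. Since $N_\D\le V_\D$,
\[
|V_\D|_T\le2C_1\rho\big(|V_\D|_T+\|M_s-N_\D\|\big)+\|\Theta\| .
\]
Here $|V_\D|_T$ is finite, since only arrivals in $[0,T]$ contribute. With $C_0=\max\{4C_1,2\|\Theta\|\}$ we obtain the stated bound for $|V_\D|_T$. By Lemma~\ref{lem:mono}(i), $\E V_\D(t)^2$ is nondecreasing in $t$, so $|V_\D|_T\to\|V_\D\|$ as $T\to\infty$.
\end{proof}

\noindent\textbf{Proof of Remark~\ref{rem:upper}.}
List the servers in the order in which the recursion of Section~\ref{sec:model} removes them. Let $\D_s$ consist of the types whose first server is $s$. Lemma~\ref{lem:moment} applies to $\D_s$ with $\rho\le\lambda/\lambda^R\le1/C_0$, and all other types at $s$ belong to earlier sets. Thus $\|V_{\D_s}\|\le C_0+\sum_{s'<s}\|V_{\D_{s'}}\|$, and the sum over all servers is at most $C_02^K$. \hfill$\Box$

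\medskip\noindent\textbf{Proof of Proposition~\ref{prop:amp}.}
We first bound $N^R$ in the extended core. Let $m$ be its number of types, and call the feeders of $Z_1,\dots,Z_w$ the \emph{unguarded types}.

\emph{Moments.} Every other type has a server of load at most $\varepsilon$. By Lemma~\ref{lem:mono}(i), its mean number of jobs is at most $\varepsilon/(1-\varepsilon)\le1$. Let $v_k$ be the largest $\|V_c\|$ over the feeders of $Z_k$. Then $v_0\le(\E W^2)^{1/2}$. For a feeder $c$ of $Z_{k+1}$, Lemma~\ref{lem:moment} at the server $(Z_k,1,c)$ gives
\[
v_{k+1}\le C_0(1+rJv_k)=C_0(1+gv_k).
\]
Hence $v_k\le e^{O(w)}$ for all $k\le w$, and $N^R<\infty$.

\emph{Case (b).} Suppose that $\mathcal E$ holds and that $B^*$ is blocked throughout $[-H^2,0]$. By Lemma~\ref{lem:block} and induction, $Z_k$ is $2^kn$-blocked throughout $[-H^2+2^kD,0]$. Since $2^wD<H^2$, we obtain $N^R\ge2^w$.

\emph{Case (a).} Let $t_k=-H^2+2(k+1)H$. Let $\mathcal G$ be the event that $\mathcal E$ holds, that $B^*$ is open throughout $[-H^2,0]$, and that for every $k<w$ and every feeder $c$ of $Z_{k+1}$, both $V_c(t_k)$ and the type-$c$ work arriving in $[t_k,t_k+H]$ are less than $H/(2n)$. This work has mean $\varepsilon H/n$. By the inequalities of Markov and Chernoff,
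\[
\Prob(\mathcal G^c)\le e^{O(w)}H^{-2}+e^{-\Omega(n)}\le1/H .
\]
We claim that on $\mathcal G$, for each $k\le w$, the feeders of $Z_k$ are dominated throughout $[t_k-H,0]$, and that throughout $[t_k,0]$ the bank $Z_k$ is open and its row $1$ has population less than $n$. For $k=0$ this follows from Lemmas~\ref{lem:mono}(ii) and~\ref{lem:open}.

Assume the claim for $k$, and let $c$ be a feeder of $Z_{k+1}$. During $[t_k,0]$ the server $(Z_k,1,c)$ serves each type-$c$ job at rate at least $1/(N_c+n-1)\ge1/(nN_c)$. If $N_c$ were positive throughout $[t_k,t_k+H]$, this server would do at least $H/n$ work on type $c$. On $\mathcal G$ less work than that is available. So $N_c$ vanishes in this interval, and by Lemma~\ref{lem:mono}(ii), $c$ is dominated throughout $[t_k+H,0]$. Lemma~\ref{lem:open} gives the rest of the claim for $k+1$.

On $\mathcal G$ all unguarded types are dominated at time $0$, so each contributes at most $1$ to the mean. By the Cauchy--Schwarz inequality, their total contribution on $\mathcal G^c$ is at most $me^{O(w)}H^{-1/2}\le1$. Hence $N^R\le m+1$.

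\emph{Completion.} For each type that has a private server, replace one such server by $2gm/\varepsilon$ identical ones. These evolve identically, so no departure time under redundancy changes. Then add $4m/r$ \emph{filler} types of rate $r$, each with two new servers of capacities $1$ and $1/n$. The total arrival rate satisfies $4m\le\lambda\le5m$, and $n\le K\le n^{O(1)}$.

Under redundancy, a filler type behaves as an M/G/1 PS queue of load $r$. Therefore
\[
T^R\le\frac{m+1}{4m}+\frac1{1-r}\le2\quad\text{in case (a)},\qquad T^R\ge\frac{2^w}{5m}\quad\text{in case (b)}.
\]

\emph{Bernoulli routing.} The inequality $\lambda_c\le g\mu_s$ for $s\in c$ also holds in the extension. The types whose private server was multiplied thus put a Bernoulli load of at most $\varepsilon/2$ on any server. A singleton type adds at most $\varepsilon/2$, and the filler servers have Bernoulli load at most $\varepsilon/2$. So $\lambda\le\varepsilon\lambda^B$ and $T^B\le K/\lambda\le K$. At least $2/5$ of all jobs are routed to a filler server of capacity $1/n$, so $T^B\ge2n/5$. For a small constant $\delta$ and all large $n$, we have $4\le K^\delta\le2n/5$ and $2^{K^\delta}\le2^w/(5m)$.

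\emph{The threshold $\lambda^R$.} Suppose that $S_i$ contains a type. If it contains a type that is not unguarded, then it contains a server of load at most $\varepsilon$. Otherwise, take a feeder $c\subseteq S_i$ of $Z_k$ with $k$ minimal. Among the types contained in $S_i$, only $c$ uses the server $(Z_{k-1},1,c)$, which has capacity one, and $\lambda_c=r\le\varepsilon$. In both cases $CAR_i\ge\lambda/\varepsilon$. Hence $\lambda\le\varepsilon\lambda^R$. \hfill$\Box$

\section{Proofs of Section~\ref{sec:hard}}

\noindent\textbf{Proof of Lemma~\ref{lem:gen}.}
(i) Make a trial at each time $u\in3n^2\sigma\mathbb Z$. For this trial, restart the reference queues of the source's feeders empty at time $u-2n^2\sigma$. The trial succeeds if all restarted queues are empty at $u$ and no feeder has an arrival in $(u,u+\ell\sigma]$. The trials are independent. A restarted queue is no larger than the stationary one, so the success probability is at least
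\[
(1-\varepsilon)^{w/\varepsilon}e^{-\ell\sqrt w}\ge e^{-1.1w}.
\]
Thus, w.o.p., any $\lceil e^{1.2w}\rceil$ consecutive trials in $[-2H^2,0]$ include a success. Since $\Gamma\ge e^{1.38w}$, the first half of every subinterval of length $\Gamma\sigma$ then contains a successful trial time $u$.

On $\mathcal E$ each stationary reference queue empties during $[u-2n^2\sigma,u]$, and from then on it equals the restarted queue. So the source is open at $u$. The scales of the relays sum to a number $\Sigma\in[\sigma,(p+1)\sigma]$. By (G1), the generator is open throughout $[u+2\ell\Sigma,u+3\ell\Sigma]$. This interval has length at least $\sigma$ and ends before $u+\Gamma\sigma/2$.

(ii) Let $h_0=w/128$, so that $2^ph_0=n$. Call an integer $k$ \emph{noisy} for a generator if, for some integer $k'\in[k-n^2,k]$, one of the following happens:
\begin{itemize}
\item the count of Lemma~\ref{lem:fill} for the source, with $\nu=h=\sqrt w$ and index $k'$, is at most $w/64$;
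\item for some $j\le p$, the event $\mathcal B(\cdot,2^{j-1}h_0,k')$ fails for the $j$th relay.
\end{itemize}
The count has mean at least $0.95w$. By \eqref{eq:poisson} and Lemma~\ref{lem:block}, $k$ is noisy with probability at most
\[
(n^2+1)\big(e^{-0.85w}+2pde^{-200h_0}\big)\le e^{-0.8w}.
\]
This event depends only on the generator's own arrivals in $[(k-2n^2)\sigma,k\sigma]$.

Suppose that $k$ is not noisy and that $[k\sigma,(k+1)\sigma]$ meets $[-2H^2,0]$. The guards of the source have capacity $1/(\sqrt w\,\sigma)$, so Lemma~\ref{lem:fill} applies. The source has population at least $w/64-2A^2\sqrt w\ge h_0$ throughout $[(k-n^2)\sigma,(k+1)\sigma]$. The first $p$ relays raise the level to $n$ with total delay at most $D\sigma$. On $\mathcal E$, the other relays add a delay of at most $D\sigma$, by (G2). So the generator is blocked throughout $[(k-1)\sigma,(k+1)\sigma]$.

Fix a block of $n^2\Gamma$ consecutive integers. Let $\mathcal N$ consist of those that are noisy for some member of the second family. Within a residue class modulo $3n^2$, the indicators of membership in $\mathcal N$ are independent, and their sum has mean at most $\Gamma ne^{-0.8w}\le e^{0.6w}$. Chernoff's bound in each class gives $|\mathcal N|\le e^{0.7w}$ w.o.p.

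Condition on the arrivals of the second family, with $|\mathcal N|\le e^{0.7w}$. Each member of the first family has a noisy integer in $\mathcal N$ with probability at most $e^{-0.1w}$, independently of the others. Except with probability $e^{-0.1wn}$, some member $P$ has none. By a union bound, this holds w.o.p.\ for all $O(H^2)$ relevant blocks. The integers $k=\lfloor u/\sigma\rfloor$ with $u\in I$ lie in one block, and $[u-\sigma,u]\subseteq[(k-1)\sigma,(k+1)\sigma]$. This proves (ii). \hfill$\Box$

\section{Proofs of Section~\ref{sec:sens}}

\noindent\textbf{Proof of Lemma~\ref{lem:seed}.}
Without its second server, the seed is an M/G/1 PS queue with arrival rate $2\zeta$, which holds $\zeta/(1-2\zeta)$ shared jobs on average. By Lemma~\ref{lem:mono}(i), the seed is empty whenever this queue is. So $\zeta/(1-2\zeta)-a_F$ is the response time that the second server saves for shared jobs, per unit of time. We compute it over the busy periods of the queue.

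In a busy period with at most two jobs, time is saved only if there is one job of each type. Let the shared job have size $b$ and the dedicated job size $x$. Let $u\in(-x,b)$ be the arrival time of the dedicated job minus that of the shared job. Such busy periods occur at rate
\[
(1-2\zeta)\zeta^2e^{-2\zeta(b+x)}\,du\,F(db)F(dx).
\]
The first server finishes the shared job after time $b+y(u)$, where $y(u)=\min\{b,x+u\}$ for $u<0$ and $y(u)=\min\{x,b-u\}$ for $u>0$. The second server needs time $(1+\alpha)b$. For $0\le z<\min\{b,x\}$, the set $\{u:y(u)>z\}$ has length $b+x-2z$. Hence
\[
\int_{-x}^b(y(u)-\alpha b)^+du=\int_{\alpha b}^{b}(b+x-2z)\mathbf 1\{z<x\}\,dz=(1-\alpha)b(x-\alpha b)^+ .
\]
By dominated convergence, these busy periods contribute $(1-\alpha)\varphi_F(\alpha)\zeta^2+o(\zeta^2)$.

A busy period has $k$ jobs and length in $dt$ with probability $e^{-2\zeta t}(2\zeta t)^{k-1}F^{*k}(dt)/k!$ \cite{Takacs62}, and the saving is then at most $kt$. Busy periods start at rate at most $2\zeta$. Take $\beta>0$ with $\E e^{\beta X}<\infty$ and use $t^k/k!\le\beta^{-k}e^{\beta t}$. The busy periods with at least three jobs then contribute at most $\sum_{k\ge3}k(2\zeta\E e^{\beta X}/\beta)^k=O(\zeta^3)$.

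Finally, with $y=\min\{x,x'\}$ we have $\int_0^1x'(x-\alpha x')^+d\alpha=xy-y^2/2$. Adding the same expression with $x$ and $x'$ exchanged gives $xx'$. So $\int_0^1\varphi_F=\E[XX']/2=1/2$. The value of $\varphi_F'(0+)$ follows by dominated convergence, since $X>0$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:v}.}
By a union bound, it suffices to prove each statement w.o.p.\ on one interval $[t,t+\eta]$, for a constant $\eta>0$ of our choice.

\emph{Under $F$.} Choose $\eta$ with $a_F+\zeta\eta<(1-5\gamma)a$. By Lemma~\ref{lem:mono}(i), we may bound each seed by the stationary isolated seed with the same arrivals. Its contribution to $M_v$ on $[t,t+\eta]$ is then at most the number of shared jobs of the isolated seed at time $t$, plus the shared arrivals in $(t,t+\eta]$. These $m_0$ variables are independent, with a common law that does not depend on $n$ and has mean $a_F+\zeta\eta$ and an exponential moment. Their sum is at most $(1-5\gamma)am_0$ w.o.p.

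Each of the $m_1$ comparator feeders contributes at most $W_c(t)$ plus its arrivals in $(t,t+\eta]$. The sum of these independent variables exceeds $\gamma am_0$ with probability at most $e^{O(m_1)-\theta\gamma am_0}=e^{-\Omega(n)}$.

\emph{Under $G$.} Run an isolated seed using only its arrivals in $(t-L,t]$. If all these jobs have size at least $\eta$, let $\xi$ be the minimum of $L$ and the number of shared jobs present at time $t+\eta$. Otherwise let $\xi=0$. As $\eta\downarrow0$ and then $L\to\infty$, we have $\E\xi\to a_G$. Fix constants $L$ and $\eta$ with $\E\xi>a$.

Delete all jobs from the system except the seed jobs that arrive in $(t-L,t]$. By Lemma~\ref{lem:mono}(i), this can only decrease $M_v$. By time $t+\eta$, server $v$ finishes at most $\mu_v(L+\eta)/\eta$ jobs of size at least $\eta$. A seed none of whose jobs is finished by $v$ evolves as in isolation. With $\xi_1,\dots,\xi_{m_0}$ the values of $\xi$ for the seeds, we thus have, throughout $[t,t+\eta]$,
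\[
M_v\ge\sum_{i=1}^{m_0}\xi_i-\frac{L(L+\eta)}{\eta}\,\mu_v .
\]
Since $\mu_v=am_0/h=o(m_0)$, Hoeffding's inequality shows that the right-hand side is at least $am_0$ w.o.p. \hfill$\Box$

\end{document}
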